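# THE RANKING APPROACH TO MAX-ORDERING OPTIMIZATION IS POLYNOMIAL FOR GAUSSIAN SCENARIOS AND SHORT EXCHANGES

Claude

*Autonomous unpublished manuscript*

**Abstract**

The ranking approach minimizes the largest of $Q$ objectives by listing solutions in the order of a weighted sum until an optimality test is met. Its worst case is exponential. We analyse it for fixed $Q$, with Lagrangean multipliers as weights, when the scenario costs of the $n$ elements are independent Gaussians of equal variance $\sigma^2$ around arbitrary nominal costs.

The number of steps is polynomial with high probability under two conditions. The expected costs of each element differ between scenarios by $O(\sigma\sqrt{\log n})$, and non-optimal solutions of the single-criterion problem can always be improved by changing a bounded number of elements. The second condition holds for the bases of every matroid. It also holds for flows in every network whose scenario-dependent arcs have unit capacity and occur boundedly often on each cycle. Under the same assumptions, every Pareto solution is among the polynomially many best solutions of some weighted sum.

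Examples show that the range $O(\sigma\sqrt{\log n})$ cannot be enlarged, and that long cycles or equal weights can make the number of steps superpolynomial.

## 1 Introduction

A planner who does not know which of several cost scenarios will occur may ask for a solution whose worst cost is smallest. This max-ordering (MO) problem is NP-hard even with two scenarios and no constraints. Hamacher and Hüsselmann (1993), building on Drezner and Nof (1984), solve it exactly by ranking the solutions of one weighted-sum problem. The method was also applied by Hamacher and Ruhe (1994) and Ehrgott and Skriver (2003).

The cost of one ranking step is polynomial for many problems (Lawler (1972), Könen et al. (2022)), so the number of steps decides whether the method is efficient. Hamacher and Hüsselmann note that this number is exponential in the worst case and sensitive to the choice of weights. We give conditions under which it is polynomial.

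Let $E=\{1,\dots,n\}$, let $\emptyset\ne X\subseteq\{0,1\}^E$, and let $\omega:X\to\mathbb R$ be a **nominal cost**, not necessarily linear. The individual objectives are

$$f^q(x)=\omega(x)+\sum_{e\in E}w^q(e)x(e),\qquad q=1,\dots,Q. \tag{1.1}$$

For a reference point $z\in\mathbb R^Q$ put

$$g_z(x)=\max_q\,(f^q(x)-z_q),\qquad g_z^*=\min_{x\in X}g_z(x).$$

The MO problem is the case $z=0$. Other choices of $z$ give, for instance, min-max regret.

A **multiplier** is a vector $\lambda\ge0$ with $\sum_q\lambda_q=1$. Its weighted sum $h_\lambda=\sum_q\lambda_qf^q$ satisfies $h_\lambda(x)-\lambda\cdot z\le g_z(x)$. We call $\lambda$ **Lagrangean** for $z$ if it maximizes the lower bound $\min_x h_\lambda(x)-\lambda\cdot z$.

**Ranking Algorithm**

(1) Choose a multiplier $\lambda$.

(2) List the solutions $x_1,x_2,\dots$ in nondecreasing order of $h_\lambda$, until $X$ is exhausted or $\min_{i<j}g_z(x_i)\le h_\lambda(x_j)-\lambda\cdot z$.

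(3) Output a listed solution with the smallest value of $g_z$.

The output is always optimal. Our bound on the number of steps depends on one property of the single-criterion problem. Write $|x-x'|$ for the Hamming distance of two solutions. We say that $(X,\omega)$ has **exchange length at most $\Delta$** if the following holds for every $c\in\mathbb R^E$: whenever $x\in X$ does not minimize $\omega(x)+c\cdot x$, some $x'\in X$ with $|x-x'|\le\Delta$ has a smaller value. Adding a linear function to $\omega$ preserves this property.

**Example 1.1:**

a) The bases of a matroid, with linear $\omega$, have exchange length at most 2.

b) In a flow problem, let $E$ be the set of arcs with scenario-dependent costs, and let these arcs have unit capacity. The exchange length is at most the largest number of such arcs on a cycle (see Section 5).

The main result is the following.

**Theorem 1.2:**

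*For every $Q\ge2$ there is a constant $C$ with the following property. Let $(X,\omega)$ have exchange length at most $\Delta$, where $\Delta\ge2$. Let the $w^q(e)$ be independent Gaussians of variance $\sigma^2>0$ with*

$$|\mathbb E\,w^p(e)-\mathbb E\,w^q(e)|\le\varphi\sigma\qquad\text{for all }p,q,e,$$

*and let $0<\delta\le1/2$. Then, with probability at least $1-\delta$, every $z\in\mathbb R^Q$ and every Lagrangean multiplier $\lambda$ for $z$ satisfy*

$$\#\{x\in X:\ h_\lambda(x)-\lambda\cdot z\le g_z^*\}\ \le\ K:=\exp\!\big(\Delta^C(\log(n/\delta)+\varphi^2)\big). \tag{1.2}$$

*In that event the Ranking Algorithm with this multiplier lists at most $K+1$ solutions.*

For fixed $Q$ and $\Delta$, and $\varphi=O(\sqrt{\log n})$, we have $K=(n/\delta)^{O(1)}$. An adversary may choose the matroid or network and the nominal costs, and $\sigma$ may be arbitrarily small compared with the nominal costs.

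The closest earlier results concern random integer programs with few constraints. Lueker (1982) and Dyer and Frieze (1989, 1992) bounded the duality gap of random knapsack and generalized assignment problems. Dey et al. (2023), Borst, Dadush, Huiberts and Tiwari (2023), and Borst, Dadush and Mikulincer (2023) derived polynomial bounds for branch-and-bound from gap estimates. In these papers the underlying set is a cube or a product of simplices, and the columns of the data are identically distributed. They treat several distributions and track the number of constraints, which we do not.

We keep their plan of closing the gap by cheap changes and then counting solutions by reduced costs. In our setting, however, cheap exchanges overlap and exclude one another, and their costs are dependent. Two arguments replace independence. A change of variables controls the reduced costs (Lemma 3.3). The gap is then closed by solutions that would have been optimal for slightly different costs (Lemmas 4.2–4.4).

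A second line of work is smoothed analysis. Beier and Vöcking (2006) turn pseudopolynomial algorithms into algorithms of polynomial smoothed complexity, and Röglin and Teng (2009) bound the number of Pareto solutions. These results allow much larger $\varphi$, but do not bound the rank of an optimal solution. For linear matroids, algebraic pseudopolynomial algorithms exist (Camerini et al. (1992)). For matroids given by an oracle, the exact-weight problem has none (Doron-Arad et al. (2024)). Theorem 1.2 applies to these matroids as well.

Section 2 shows why the hypotheses are needed. Section 3 counts near-optimal solutions, and Section 4 bounds the duality gap and proves Theorem 1.2. Section 5 gives the consequences for matroids, network flows, Pareto solutions and branch-and-bound.

## 2 Instances on which Ranking is Slow

In this section $Q=2$, $\sigma=1$, $\omega=0$ and $z=0$. We drop the index $z$. The Ranking Algorithm must list every $x$ with $h_\lambda(x)<g^*$.

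**Theorem 2.1:**

*There is a constant $c>0$ such that the following hold for large $n$.*

a) *Let $X=\{0,1\}^n$ and let all means be zero. With probability at least $c$, the multiplier $(\frac12,\frac12)$ needs at least $2^{\lfloor\sqrt n\rfloor}$ steps.*

b) *Let $1\le j\le n-2$ and $\varphi>8(j+1)\sqrt{\log n}$. There is a matroid instance with at most $n$ elements on which, with probability $1-o(1)$, every multiplier needs at least $\lfloor(n-2)/j\rfloor^j$ steps.*

c) *There is a unit-capacity network with $O(n)$ arcs and zero means on which, with probability at least $c$, every multiplier needs at least $2^{\lfloor\sqrt n/100\rfloor}$ steps.*

**Proof:**

a) The vectors $u=(w^1+w^2)/2$ and $d=(w^1-w^2)/2$ are independent, with entries of variance $1/2$. Let $x^*$ minimize $u\cdot x$ and put $\theta=n^{-1/2}$. For every $x$,

$$g(x)\ge(u+\theta d)\cdot x\ge u\cdot x^*+\theta d\cdot x^*-Z,\qquad Z=\sum_{e:\,|u(e)|\le\theta|d(e)|}\theta|d(e)|.$$

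The variable $Z$ has mean at most $1/\sqrt\pi$ and variance $O(n^{-1/2})$. The variable $\theta d\cdot x^*$ converges in distribution to a centred Gaussian of variance $1/4$. Hence $g^*\ge u\cdot x^*+2$ with probability bounded away from zero.

With probability $1-o(1)$, at least $\lfloor\sqrt n\rfloor$ elements have $|u(e)|\le\theta$. Changing $x^*$ on any subset of $\lfloor\sqrt n\rfloor$ such elements increases $u\cdot x$ by at most 1.

b) A base chooses one element from each of $j+1$ blocks. The first block has two elements, with mean vectors $\pm(\varphi/2,-\varphi/2)$. The others have $\lfloor(n-2)/j\rfloor$ elements of mean zero. With probability $1-o(1)$, every cost is within $2\sqrt{\log n}$ of its mean. Then $g^*>\varphi/4$. For any $\lambda$, one element of the first block has weighted mean at most zero, and all bases containing it have $h_\lambda<\varphi/4$.

c) Send one unit along one of two parallel paths of $n$ arcs, and then through $i=\lfloor\sqrt n/100\rfloor$ consecutive pairs of parallel arcs. With probability bounded away from zero, two things happen. The cost vectors of the paths are within $0.1\sqrt n$ of $(\sqrt n,-\sqrt n)$ and $(-\sqrt n,\sqrt n)$, and the absolute values of all other costs sum to at most $0.1\sqrt n$. Then $g^*\ge0.8\sqrt n$. For any $\lambda$, the $2^i$ flows using the better path have $h_\lambda\le0.2\sqrt n$. □

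By b), no polynomial bound is possible once $\varphi/\sqrt{\log n}\to\infty$. By c), $\log K$ must grow at least like $\sqrt\Delta$.

## 3 Reduced Costs and the Number of Near-Optimal Solutions

We first normalize the setting of Theorem 1.2. Scale so that $\sigma=1$, and move the linear function given by $\mathbb E\,w^1$ into $\omega$. The cost vector of $e$ is then

$$w(e)=a(e)+\xi(e)\in\mathbb R^Q,$$

where $\|a(e)\|_\infty\le\varphi$ and $\xi(e)$ is a standard Gaussian vector. A coordinate that is constant on $X$ only shifts $z$, and the theorem concerns all $z$ at once. We therefore assume that no coordinate is constant.

In this section $\lambda$ is a fixed multiplier, independent of the costs. The variables $\eta(e)=\lambda\cdot\xi(e)$ are independent centred Gaussians of variance $\|\lambda\|^2\in[1/Q,1]$, where $\|\cdot\|$ is the Euclidean norm. The function $h=h_\lambda$ depends on the noise only through $\eta$. Almost surely all its values are distinct. Let $x^*$ be its minimizer and define

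$$\operatorname{exc}(x)=h(x)-h(x^*),\qquad r_e=\min_{x(e)=1}h(x)-\min_{x(e)=0}h(x),$$

$$N(t)=\#\{e:|r_e|\le t\},\qquad W(T)=\sum_{e}\exp(-|r_e|/T).$$

Thus the reduced cost $|r_e|$ is the least excess of a solution that differs from $x^*$ at $e$.

**Lemma 3.1:**

a) *For each $e$ there is $x^e\in X$ with $x^e(e)\ne x^*(e)$, $\operatorname{exc}(x^e)=|r_e|$ and $|x^e-x^*|\le\Delta$.*

b) *As a function of $\eta$, the reduced cost $r_e$ is continuous and piecewise linear. Almost everywhere its gradient has entries in $\{0,\pm1\}$, at most $\Delta$ of them nonzero, and the entry at $e$ is 1. In particular, $r_e$ is $\Delta$-Lipschitz for the maximum norm.*

c) *For $T>0$ and $\gamma\ge0$, at most $\exp(\Delta\gamma/T+W(T))$ solutions have excess at most $\gamma$.*

**Proof:**

a) For $\theta>0$, subtract $|r_e|+\theta$ from the cost of every solution that differs from $x^*$ at $e$. This is an affine change, after which $x^*$ is not optimal. An improving solution within distance $\Delta$ must differ from $x^*$ at $e$ and have excess below $|r_e|+\theta$. Let $\theta\to0$.

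b) Where the values of $h$ are distinct, the gradient is $\pm(x^e-x^*)$, with entry 1 at $e$.

c) Let $S(x)$ be the sum of $|r_e|$ over all $e$ with $x(e)\ne x^*(e)$. This is an affine function of $x$. If $|x-x^*|\le\Delta$, then $S(x)\le\Delta\operatorname{exc}(x)$. So $x^*$ cannot be improved within distance $\Delta$ for the objective $h-S/\Delta$, and hence minimizes it. Consequently $S(x)\le\Delta\operatorname{exc}(x)$ for all $x$, and

$$\sum_{x\in X}e^{-\Delta\operatorname{exc}(x)/T}\le\prod_e\big(1+e^{-|r_e|/T}\big)\le e^{W(T)}.\qquad\square$$

The next lemma is an isolation argument of the kind used by Beier and Vöcking (2006).

**Lemma 3.2:**

*Let $\varepsilon>0$. Except with probability $c(n\varepsilon)^Q$, where $c$ depends only on $Q$, we have $N(\varepsilon)\le2^Q\Delta$, and every solution of excess at most $\varepsilon$ is within distance $2^Q\Delta$ of $x^*$.*

**Proof:**

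Suppose that the solutions of excess at most $\varepsilon$ span an affine space of dimension at least $Q$. Then on some set $J$ of $Q$ coordinates they show affinely independent patterns $\pi_0,\dots,\pi_Q$.

Fix $J$, the patterns, and $\eta$ outside $J$. The least cost of a solution with pattern $\pi_i$ is a constant plus $\eta_J\cdot\pi_i$. Hence each of the $Q$ numbers $\eta_J\cdot(\pi_i-\pi_0)$ lies in a prescribed interval of length $2\varepsilon$. These numbers arise from $\eta_J$ by a nonsingular integer matrix, so this has probability at most $(2\varepsilon\sqrt Q)^Q$. There are at most $n^Q2^{Q(Q+1)}$ choices of $J$ and the patterns.

Otherwise the dimension is below $Q$, and there are fewer than $2^Q$ such solutions. Improving exchanges lead from each of them to $x^*$ without leaving this set, which gives the distance bound. Lemma 3.1 a) gives the bound on $N(\varepsilon)$. □

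We now show that few very small reduced costs imply few moderately small ones. Without noise this is false.

**Lemma 3.3:**

*Let $M\ge1$, $k>0$ and $0<t\le T\le1/(4QM)$. The probability that*

$$\|\eta\|_\infty\le M\qquad\text{and}\qquad W(T)>\frac Tt\,\big(8N(t)+16\Delta k\big)$$

*is at most $e^{-k}$.*

**Proof:**

Put $\kappa=1/(4\Delta)$ and $\theta=t/T$. Let $\psi$ be the odd function with

$$\psi(r)=\kappa r\quad(0\le r\le t),\qquad\psi(r)=\kappa t\,e^{-(r-t)/T}\quad(r\ge t),$$

and define $\Phi(\eta)(e)=\eta(e)-\psi(r_e(\eta))$. Since $|\psi'|\le\kappa$, Lemma 3.1 b) shows that $\Phi$ differs from the identity by a $\frac14$-Lipschitz map in the maximum norm. Thus $\Phi$ is injective and Lipschitz. If $p$ is the density of $\eta$, change of variables gives

$$\mathbb E\,Y\le1,\qquad\text{where }Y=\frac{p(\Phi(\eta))}{p(\eta)}\,|\det D\Phi(\eta)|. \tag{3.1}$$

Write $D\Phi=I-J$, $N=N(t)$ and $S=\sum_{|r_e|>t}e^{-(|r_e|-t)/T}$. Almost everywhere,

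$$\operatorname{tr}J=\sum_e\psi'(r_e)=\kappa N-\kappa\theta S,\qquad\|J\|_F^2\le\Delta\sum_e\psi'(r_e)^2\le\tfrac14(\kappa N+\kappa\theta S).$$

Every eigenvalue $\mu$ of $J$ has $|\mu|\le1/4$, so $\log|1-\mu|\ge-\operatorname{Re}\mu-|\mu|^2$. Schur's inequality $\sum|\mu|^2\le\|J\|_F^2$ yields

$$\log|\det D\Phi|\ge\tfrac34\kappa\theta S-\tfrac54\kappa N.$$

If $\|\eta\|_\infty\le M$, then also

$$\log\frac{p(\Phi(\eta))}{p(\eta)}\ge-2QM\sum_e|\psi(r_e)|\ge-2QM\kappa t(N+S)\ge-\tfrac12\kappa\theta(N+S).$$

In this case $\log Y\ge\frac\kappa4(\theta S-7N)$. By (3.1), $\log Y\le k$ except with probability $e^{-k}$. This gives $\theta S\le7N+16\Delta k$, and the claim follows from $W(T)\le N+S$. □

## 4 Closing the Duality Gap

Put $d=Q-1$, and let $U(y,r)$ denote the closed Euclidean ball with centre $y$ and radius $r$.

We begin with an analytic fact: a measure with almost no high frequencies leaves few holes near a place where it has mass. Fourier methods were used for duality gaps by Borst, Dadush and Mikulincer (2023). Their transforms factor over the elements, whereas ours do not.

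Let $\nu$ be a measure on $\mathbb R^d$ of total mass at most 1, and let $0<\varepsilon\le1$. Write

$$\frac{\nu(U(y,\varepsilon))}{\operatorname{vol}U(0,\varepsilon)}=u(y)+u'(y), \tag{4.1}$$

where $u$ is obtained by restricting the Fourier transform of the left side to frequencies $\|\theta\|\le1$. We call $u'$ the **high part** of $\nu$. Every directional derivative of $u$, of any order and along a unit vector, is bounded by $(2\pi)^{-d}\operatorname{vol}U(0,1)\le1$.

We use two classical inequalities for a polynomial $P$ of degree at most $m$.

- In one variable, every coefficient has absolute value at most $(1+\sqrt2)^m\sup_{[-1,1]}|P|$. This follows from Bernstein's growth estimate on the unit disc and Cauchy's formula.
- If $V\subset\mathbb R^d$ is a convex body and $H\subseteq V$ has positive measure, then (Brudnyi and Ganzburg (1973))

$$\sup_V|P|\le\Big(\frac{4d\operatorname{vol}V}{\operatorname{vol}H}\Big)^m\sup_H|P|. \tag{4.2}$$

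**Lemma 4.1:**

*There is $B_0=B_0(d)$ such that the following holds for $B\ge B_0$ and $\ell\ge e^B$. Suppose that*

$$\|u'\|_2\le e^{-2B\ell}\qquad\text{and}\qquad\nu(U(0,\sqrt\ell-1))\ge e^{-\ell/2}.$$

*If $G$ is a standard Gaussian vector, then each of the events $\nu(U(G,\varepsilon))=0$ and $\|G\|>\sqrt B$ has probability at most $e^{-B/10}$.*

**Proof:**

The integral of (4.1) over $U(0,\sqrt\ell)$ is at least $e^{-\ell/2}$. For large $B_0$ this ball has volume at most $e^{\ell/4}$, and $u'$ contributes at most $\frac12e^{-\ell/2}$. So $u(y_0)\ge e^{-\ell}$ for some $y_0$ with $\|y_0\|\le\sqrt\ell$.

Let $\sum_ja_jr^j$ be the Taylor series of $u$ at 0 along a line through $y_0$. Then $|a_j|\le1/j!$, and by Cauchy–Schwarz

$$e^{-\ell}\le\max_j|a_j|^{1/2}\sum_j\frac{\ell^{j/2}}{\sqrt{j!}}\le\sqrt2\,e^{\ell}\max_j|a_j|^{1/2}.$$

Hence $|a_j|\ge e^{-5\ell}$ for some $j$, and $j!\le e^{5\ell}$ forces $j\le5\ell$.

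Let $P$ be the Taylor polynomial of $u$ at 0 of degree $\lfloor5\ell\rfloor$, and let $V=U(0,\sqrt B)$. The coefficient bound gives $\sup_V|P|\ge e^{-10\ell}$. Taylor's formula gives

$$\sup_V|u-P|\le\big(e\sqrt B/(5\ell)\big)^{5\ell}\le e^{-B\ell}.$$

Apply (4.2) to $H=\{y\in V:|u(y)|\le e^{-B\ell}\}$. It follows that

$$\operatorname{vol}H\le4d\,e^{-(B-11)/5}\operatorname{vol}V.$$

A zero of (4.1) lies outside $V$, or in $H$, or in the set where $|u'|>e^{-B\ell}$. The last set has volume at most $e^{-2B\ell}$. The density of $G$ is at most 1, and $\mathbb P(G\notin V)=O(e^{-B/4})$. For large $B_0$ the three bounds sum to at most $e^{-B/10}$. □

**Parameters.** With constants $c_1,c_2,c_3\ge1$ that depend only on $Q$, put

$$B=c_3\log(2\Delta),\qquad L=\log(n/\delta)+\varphi^2+e^B,\qquad\varepsilon=e^{-4QL},\qquad\rho=2^{Q+6}\Delta\sqrt{QL},$$

$$k=\lceil c_1L\rceil,\qquad\ell=c_2\Delta^2L,\qquad R=16000\,B\Delta^2\ell,\qquad t_0=\sqrt L/R.$$

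We use four finite sets. The last two lie in the $d$-dimensional space $\lambda^\perp$.

- The **grid** consists of the multipliers whose entries are multiples of $1/\lceil8Qn\sqrt L/\varepsilon\rceil$.
- The **scales** are the numbers $t_02^{-j}\ge\varepsilon$ with $j=0,1,\dots$
- The **targets** form an $\varepsilon$-net of $U(0,\rho)$, contained in that ball, with at most $(3\rho/\varepsilon)^d$ points.
- The **cells** are the cubes that meet $U(0,9n\sqrt{QL})$, in a partition of $\lambda^\perp$ into cubes of diameter 1.

The sizes of these sets, and the numbers $n$, $36\Delta$ and $2/\operatorname{vol}U(0,\varepsilon)$, are all $e^{O(L)}$, with constants depending only on $Q$. Choose $c_1$ so that the product of these seven quantities is at most $e^{k-2L}$. Next choose $c_2$ so that $\ell\ge\max\{6k,(3\rho+1)^2\}$.

Finally, note that $R/L=O(B\Delta^4)$. We can therefore choose $c_3$ so that $B\ge B_0$, $R/L\le e^B$, the number $L$ exceeds any required function of $Q$, and

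$$200e^2\Delta R/k\le e^{B/10}. \tag{4.3}$$

These choices imply $\varepsilon\le t_0$ and $2\Delta t_0\le1/(16Q\sqrt L)$.

Let $\mathcal G$ be the event that $\|\xi(e)\|_\infty\le3\sqrt L$ for all $e$. It fails with probability at most $e^{-2L}$. On $\mathcal G$, all $|w^q(e)|$ and $|\eta(e)|$ are at most $4\sqrt L$.

**Imbalances.** Until the proof of Theorem 1.2, fix a grid multiplier $\lambda$ and a scale $t$. Let $f=(f^1,\dots,f^Q)$. The **imbalance** of a solution is

$$v(x)=f(x)-h(x)\mathbf 1=\sum_ex(e)\big(w(e)-(\lambda\cdot w(e))\mathbf 1\big)\in\lambda^\perp.$$

Let $\zeta(e)$ be the orthogonal projection of $\xi(e)$ onto $\lambda^\perp$. The $\zeta(e)$ are independent standard Gaussian vectors in $\lambda^\perp$, and they are independent of $\eta$. We have

$$v(x)=\alpha(x)+(\eta\cdot x)\,b+\sum_ex(e)\zeta(e), \tag{4.4}$$

where $\alpha$ is deterministic and $b=\lambda/\|\lambda\|^2-\mathbf 1$ has norm at most $\sqrt Q$.

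Let $\mathcal A$ be the following event, which depends on $\eta$ only:

$$\|\eta\|_\infty\le4\sqrt L,\qquad N(t)\ge R,\qquad N(2\Delta t)\le200\Delta R.$$

We will show that on $\mathcal A$, with high probability, solutions of small excess approximate every imbalance near $v(x^*)$.

**Resampling.** For the analysis only, draw independent $s(e)\in\{0,\pm1\}$, with probability $1/(2\Delta)$ for each of $\pm1$. The **observation** consists of $\tilde\eta=\eta+ts$ and the support of $s$. Let $\mu$ be the conditional distribution of $x^*$ given the observation.

Explicitly, $\mu$ is the distribution of the minimizer for the noise $\eta'=\tilde\eta-ts'$. Here $s'$ has the same support as $s$ and independent signs, with odds $\exp(2t\tilde\eta(e)/\|\lambda\|^2)$. On $\mathcal A$ these odds lie between $1/2$ and $2$.

Put $\beta=\exp(-R/(30\Delta))$, so that $\beta<e^{-3k}$.

**Lemma 4.2:**

*Fix $\eta\in\mathcal A$, and let $I=\{e:|r_e|\le2\Delta t\}$.*

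a) *Every $x$ in the support of $\mu$ agrees with $x^*$ outside $I$ and has excess at most $400\Delta Rt$.*

b) *With probability at least $1/(12\Delta)$ over $s$, we have $\mu(x^*)\le\beta$.*

**Proof:**

a) The solution $x$ is optimal for some $\eta'$ with $\|\eta'-\eta\|_\infty\le2t$. By Lemma 3.1 b), $r_e$ keeps its sign for $e\notin I$. Moreover,

$$\operatorname{exc}(x)\le(\eta-\eta')\cdot(x-x^*)\le2t|I|.$$

b) Call an element $e$ with $|r_e|\le t$ *exposed* if $s(e)=x^*(e)-x^e(e)$ and $s$ vanishes at all other places where $x^e$ and $x^*$ differ. This has probability at least

$$\frac1{2\Delta}\Big(1-\frac1\Delta\Big)^{\Delta-1}\ge\frac1{6\Delta}.$$

The fraction of exposed elements among these $N(t)$ elements lies in $[0,1]$. It is therefore at least $1/(12\Delta)$ with probability at least $1/(12\Delta)$.

If $e$ is exposed and $s'(e)=-s(e)$, then under $\eta'$ the cost of $x^e$ minus that of $x^*$ is $|r_e|-2t<0$. So $x^*$ can be optimal only if $s'$ agrees with $s$ at every exposed element. This has probability at most $(2/3)^{R/(12\Delta)}\le\beta$. □

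Let $\mu^\circ$ be the restriction of $\mu$ to the solutions of mass at most $\beta$. Let $F_e$ be the set of solutions whose first difference from $x^*$ is at position $e$. Call $e$ **rich** if

$$\mu^\circ\{x\in F_e:\ \|v(x)-v(x^*)\|\le\rho\}\ge e^{-3k}.$$

The next lemma uses the fact that $x^*$ is itself a sample from $\mu$, and so is unlikely to lie in a thin part of $\mu$.

**Lemma 4.3:**

*The probability that $\mathcal A$ and $\mathcal G$ hold, $\mu(x^*)\le\beta$, and fewer than $k$ elements are rich, is at most $e^{-k}$.*

**Proof:**

Define $\tilde v$ by (4.4) with $\tilde\eta$ in place of $\eta$. Condition on the observation and on $\zeta$. Then $\tilde v$ and $\mu^\circ$ are fixed, and $x^*$ has distribution $\mu$.

For a given cell, let $\nu$ be the restriction of $\mu^\circ$ to the solutions $x$ with $\tilde v(x)$ in that cell. Call a 0-1 word *heavy* if the solutions beginning with it have $\nu$-mass at least $e^{-3k}$, and *light* otherwise. All words of length $n$ are light. Call a position $e$ of a word $x$ a *fork* if

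$$(x(1),\dots,x(e-1),1-x(e))$$

is heavy. We claim that

$$\nu\{x:\ x\text{ has fewer than }k\text{ forks}\}\le n2^ke^{-3k}. \tag{4.5}$$

This is clear if the empty word is light. Otherwise, start at the empty word and repeatedly pass to a uniformly chosen heavy one-letter extension. A heavy word with $j$ forks is reached with probability $2^{-j}$. So each length has at most $2^{k-1}$ heavy words with fewer than $k$ forks. For a solution counted in (4.5), the shortest light prefix is one of the two extensions of such a word. This proves (4.5).

On $\mathcal G$, the point $\tilde v(x^*)$ lies in a cell. On $\mathcal A$, every $x$ in the support of $\mu$ with $\tilde v(x)$ in the same cell satisfies

$$\|v(x)-v(x^*)\|\le1+t\sqrt Q\,|x-x^*|\le1+200\Delta\sqrt{QL}\le\rho.$$

So every fork of $x^*$, taken with respect to its own cell, is rich. Summing (4.5) over the cells gives at most $e^{-k}$. □

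Let $\tau$ be a target. A solution $x$ **hits** $\tau$ if $\|v(x)-v(x^*)-\tau\|\le\varepsilon$. An element $e$ **misses** $\tau$ if it is rich and no $x\in F_e$ in the support of $\mu$ hits $\tau$.

**Lemma 4.4:**

*Fix $\eta\in\mathcal A$, the vector $s$ and a target $\tau$. With probability at least $1-2e^{-k}$ over $\zeta$, fewer than $k$ elements miss $\tau$.*

**Proof:**

For $x\in F_e$, equation (4.4) gives

$$v(x)-v(x^*)=V_e(x)-G_e.$$

Here $G_e=\pm\zeta(e)$ with a sign that does not depend on $x$, and $V_e$ involves only the vectors $\zeta(e')$ with $e'>e$. Let $\nu_e$ be the image under $V_e$ of $\mu^\circ$ restricted to $F_e$.

We first bound the high part of $\nu_e$. For $\|\theta\|\ge1$,

$$\mathbb E\,|\hat\nu_e(\theta)|^2\le\sum_{x,x'\in F_e}\mu^\circ(x)\mu^\circ(x')\,e^{-|x-x'|/2}.$$

Put $D=16B\ell=R/(1000\Delta^2)$. By Lemma 4.2 a), the number of solutions in the support within distance $D$ of a given one is at most

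$$(200e\Delta R/D)^D\le e^{R/(60\Delta)}.$$

Each of them has mass at most $\beta$. Hence

$$\mathbb E\,|\hat\nu_e(\theta)|^2\le e^{-R/(60\Delta)}+e^{-D/2}\le2e^{-8B\ell}.$$

By Plancherel's theorem, the high part $u'_e$ of $\nu_e$ satisfies

$$\mathbb E\,\|u'_e\|_2^2\le2e^{-8B\ell}/\operatorname{vol}U(0,\varepsilon).$$

Call $e$ *smooth* if $\|u'_e\|_2\le e^{-2B\ell}$. By Markov's inequality and the choice of $k$, all elements are smooth except with probability $e^{k-4B\ell}\le e^{-k}$.

Now condition on all $\zeta(e')$ with $e'>e$, and suppose that $e$ is smooth. There are two cases.

- If $\nu_e(U(0,2\rho))<e^{-3k}$, then $e$ can be rich only if $\|G_e\|>\rho\ge\sqrt B$.
- Otherwise the translate of $\nu_e$ by $-\tau$ has mass at least $e^{-\ell/2}$ in $U(0,3\rho)\subseteq U(0,\sqrt\ell-1)$. If $e$ misses $\tau$, this translate has no mass in $U(G_e,\varepsilon)$.

In both cases the bounds of Lemma 4.1 show that $e$ misses $\tau$ with conditional probability at most $e^{-B/10}$.

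The event that $e$ is smooth and misses $\tau$ depends only on the $\zeta(e')$ with $e'\ge e$. Revealing the vectors in decreasing order, we find that it occurs for $k$ prescribed elements with probability at most $e^{-Bk/10}$. Only elements of $I$ can be rich. By (4.3), the union bound over the $k$-subsets of $I$ is at most

$$(200e\Delta R/k)^ke^{-Bk/10}\le e^{-k}.\qquad\square$$

**Lemma 4.5:**

*Except with probability $e^{-2L}$, the following holds for every grid multiplier and every scale $t$. If $\mathcal A$ and $\mathcal G$ hold, then every target is hit by a solution of excess at most $400\Delta Rt$.*

**Proof:**

Fix the multiplier and the scale, and let $\mathcal B$ be the event that the statement fails for them. This event does not involve $s$. By Lemma 4.2 b),

$$\mathbb P(\mathcal B)\le12\Delta\;\mathbb P(\mathcal B\text{ and }\mu(x^*)\le\beta).$$

On $\mathcal B$, Lemma 4.2 a) shows that some target is missed by all rich elements. Either fewer than $k$ elements are rich, or at least $k$ elements miss that target. Lemmas 4.3 and 4.4 give

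$$\mathbb P(\mathcal B)\le36\Delta\cdot\#\text{targets}\cdot e^{-k}.$$

Sum over the grid and the scales, and use the choice of $k$. □

**Proof of Theorem 1.2:**

We assume the following four events.

(i) $\mathcal G$ holds.

(ii) The conclusion of Lemma 3.2 holds at every grid multiplier.

(iii) For every grid multiplier and scale $t$, the event in Lemma 3.3 does not occur, where that lemma is applied with $M=4\sqrt L$ and with $(t/2,\,2\Delta t)$ in place of $(t,T)$.

(iv) The conclusion of Lemma 4.5 holds.

Each fails with probability at most $e^{-2L}$. For (ii), note that the grid has at most $(e^{2L}/\varepsilon)^{Q-1}$ points, so the failure probability is at most $c\,e^{(3Q-2)L}\varepsilon$. The total is at most $4e^{-2L}\le\delta$. The rest of the argument is deterministic.

Let $z$ be arbitrary. Let $\lambda^*$ be Lagrangean for $z$, and let $\Lambda$ be its lower bound. By the minimax theorem there is a probability distribution $\pi$ on $X$ with

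$$\mathbb E_\pi f^q-z_q\le\Lambda\qquad\text{for all }q. \tag{4.6}$$

Weighting these inequalities by $\lambda^*$ shows that $\pi$ is supported on minimizers of $h_{\lambda^*}$.

Choose a grid multiplier $\lambda$ with $\|\lambda-\lambda^*\|_1\le\varepsilon/(8n\sqrt L)$, and use the notation above for this $\lambda$. By (i),

$$|h_\lambda(x)-h_{\lambda^*}(x)|\le\varepsilon/2\qquad\text{for all }x\in X. \tag{4.7}$$

Thus the solutions in the support of $\pi$ have excess at most $\varepsilon$. By (ii) they are within distance $2^Q\Delta$ of $x^*$. It follows that $\tau^*=\mathbb E_\pi v-v(x^*)$ satisfies

$$\|\tau^*\|\le2^Q\Delta\cdot8\sqrt{QL}\le\rho.$$

Since $f=h\mathbf 1+v$ and $h(x^*)\le\mathbb E_\pi h$, inequality (4.6) gives

$$g_z(x)\le\Lambda+\operatorname{exc}(x)+\|v(x)-v(x^*)-\tau^*\|\qquad\text{for all }x\in X. \tag{4.8}$$

Let $t$ be the smallest scale with $N(t)\ge R$, or let $t=t_0$ if there is none. By (ii), $N(\varepsilon)<R$. So $N(t/2)<R$ in either case, and (iii) gives

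$$W(2\Delta t)\le4\Delta(8R+16\Delta k)\le64\Delta R,\qquad N(2\Delta t)\le e\,W(2\Delta t)\le200\Delta R. \tag{4.9}$$

*Case 1: $N(t)\ge R$.* Then $\mathcal A$ holds. By (iv), a solution of excess at most $400\Delta Rt$ hits a target within distance $\varepsilon$ of $\tau^*$. By (4.8),

$$g_z^*-\Lambda\le400\Delta Rt+2\varepsilon.$$

*Case 2: $N(t)<R$.* Then $t=t_0$, and (4.8) with $x=x^*$ gives

$$g_z^*-\Lambda\le\rho=2^{Q+6}\sqrt Q\,\Delta Rt.$$

In both cases $\gamma:=g_z^*-\Lambda+\varepsilon=O(\Delta Rt)$, because $\varepsilon\le t$. By (4.7), every $x$ with $h_{\lambda^*}(x)-\lambda^*\cdot z\le g_z^*$ has excess at most $\gamma$. Lemma 3.1 c) with $T=2\Delta t$, together with (4.9), gives

$$\#\{x:\operatorname{exc}(x)\le\gamma\}\le\exp\Big(\frac\gamma{2t}+64\Delta R\Big)=\exp(O(\Delta R)). \tag{4.10}$$

Finally, $\Delta R=O(B\Delta^5L)$ and $e^B=(2\Delta)^{c_3}$. As $\Delta\ge2$ and $\log(n/\delta)\ge\log2$, this proves (1.2) for a suitable $C$.

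The set in (1.2) contains an optimal solution. Once that set has been listed, the next solution satisfies the stopping test. □

## 5 Solving MO Matroid and Network Flow Problems

Throughout this section $Q$ is fixed, the costs $w^q(e)$ are distributed as in Theorem 1.2, and $K$ is the number in (1.2). With the partition method of Lawler (1972), one ranking step needs at most $n$ single-criterion optimizations with some variables fixed.

**Theorem 5.1:**

*Let $X$ be the set of bases of a matroid given by an independence oracle. Let $f^q(x)=w^q\cdot x$ and $\varphi=O(\sqrt{\log n})$. With probability at least $1-\delta$, the Ranking Algorithm with a Lagrangean multiplier finds an MO optimal base using $(n/\delta)^{O(1)}$ oracle calls and arithmetic operations. This includes the computation of the multiplier.*

**Proof:**

A non-optimal base can be improved by one swap, so Theorem 1.2 applies with $\Delta=2$. Each optimization is a run of the greedy algorithm.

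The hyperplanes $\lambda\cdot w(e)=\lambda\cdot w(e')$ cut the simplex of multipliers into regions on which $\min_xh_\lambda(x)$ is linear. A Lagrangean multiplier is therefore found among the $O(n^{2Q-2})$ vertices of these regions. □

Now consider a feasible network flow problem with integer supplies and finite integer arc bounds. Let $E$ be a set of $n$ **uncertain arcs**, each with bounds 0 and 1 and costs $w^q(e)$. Every other arc has arbitrary bounds and an arbitrary cost, which is the same in all scenarios.

Let $X$ consist of the restrictions of feasible integer flows to $E$. For $x\in X$, let $\omega(x)$ be the least cost on the other arcs of a flow extending $x$. The MO flow problem is then the MO problem for (1.1).

**Theorem 5.2:**

*Suppose that every cycle of the underlying undirected graph contains at most $\Delta$ uncertain arcs, where $\Delta\ge2$. With probability at least $1-\delta$, ranking the elements of $X$ solves the MO flow problem with one linear program and $O(nK)$ minimum cost flow computations.*

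**Proof:**

Suppose that $x$ does not minimize $\omega(x)+c\cdot x$. Then a cheapest flow extending $x$ has a negative cycle in its incremental graph. Sending one unit around this cycle changes at most $\Delta$ uncertain arcs and gives a better element of $X$. So the exchange length is at most $\Delta$.

The flow polytope is integral. Hence the dual of the linear relaxation of the MO problem supplies a Lagrangean multiplier, and Theorem 1.2 applies. □

If a set of $j$ nodes meets all uncertain arcs, one may take $\Delta=2j$. In particular, uncertain prices on the unit-capacity arcs leaving a source give $\Delta=2$, whatever the rest of the network is.

If all costs of an assignment problem on a complete bipartite graph are uncertain, the exchange length is unbounded and Theorem 5.2 gives no useful bound. That case remains open.

The last two results use the fact that Theorem 1.2 holds for all reference points simultaneously. Both assume exchange length at most $\Delta$.

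**Theorem 5.3:**

*With probability at least $1-\delta$, every Pareto solution is among the $K$ best solutions of some weighted sum $h_\lambda$.*

**Proof:**

Let $x$ be a Pareto solution and put $z=f(x)$. Then $g_z^*=0$. For a Lagrangean multiplier $\lambda$ for $z$, inequality (1.2) says that at most $K$ solutions $x'$ have $h_\lambda(x')\le h_\lambda(x)$. □

Finally, consider a feasible budgeted problem

$$\min\{f^1(x):\ x\in X,\ f^q(x)\le b_q\text{ for }q=2,\dots,Q\}. \tag{5.1}$$

In branch-and-bound, let each branching fix one further variable. Let the bound of a node be the value of (5.1) over convex combinations of the objective vectors of its solutions. For linear objectives this is the usual relaxation over a face of the convex hull of $X$.

**Theorem 5.4:**

*With probability at least $1-\delta$, the following holds for all feasible budgets and all rules for choosing the branching variable. Best-bound-first branch-and-bound solves (5.1) with at most $2nK+1$ nodes.*

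**Proof:**

We use the counting argument of Dey et al. (2023). Let $z=(z_1,b_2,\dots,b_Q)$, where $z_1$ is the optimal value of (5.1). Then $g_z^*=0$. Let $\lambda$ be Lagrangean for $z$.

A node is split only if its bound is at most $z_1$. Some convex combination of its objective vectors is then at most $z$, so the node contains a solution with $h_\lambda(x)\le\lambda\cdot z$. By (1.2) there are at most $K$ such solutions. Nodes of equal depth are disjoint, so at most $nK$ nodes are split. □

## 6 Literature

Beier, R. and Vöcking, B.: "Typical Properties of Winners and Losers in Discrete Optimization", SIAM Journal on Computing 35 (2006).

Borst, S., Dadush, D., Huiberts, S. and Tiwari, S.: "On the Integrality Gap of Binary Integer Programs with Gaussian Data", Mathematical Programming 197 (2023).

Borst, S., Dadush, D. and Mikulincer, D.: "Integrality Gaps for Random Integer Programs via Discrepancy", Proceedings of SODA (2023).

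Brudnyi, Yu.A. and Ganzburg, M.I.: "On an Extremal Problem for Polynomials in n Variables", Mathematics of the USSR–Izvestija 7 (1973).

Camerini, P.M., Galbiati, G. and Maffioli, F.: "Random Pseudo-Polynomial Algorithms for Exact Matroid Problems", Journal of Algorithms 13 (1992).

Dey, S.S., Dubey, Y. and Molinaro, M.: "Branch-and-Bound Solves Random Binary IPs in poly(n)-Time", Mathematical Programming 200 (2023).

Doron-Arad, I., Kulik, A. and Shachnai, H.: "Lower Bounds for Matroid Optimization Problems with a Linear Constraint", Proceedings of ICALP (2024).

Drezner, Z. and Nof, S.Y.: "On Optimizing Bin Picking and Insertion Plans for Assembly Robots", IIE Transactions 16 (1984).

Dyer, M.E. and Frieze, A.M.: "Probabilistic Analysis of the Multidimensional Knapsack Problem", Mathematics of Operations Research 14 (1989).

Dyer, M.E. and Frieze, A.M.: "Probabilistic Analysis of the Generalised Assignment Problem", Mathematical Programming 55 (1992).

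Ehrgott, M. and Skriver, A.J.V.: "Solving Biobjective Combinatorial Max-Ordering Problems by Ranking Methods and a Two-Phases Approach", European Journal of Operational Research 147 (2003).

Hamacher, H.W. and Hüsselmann, C.: "Ranking Approach to Max-Ordering Combinatorial Optimization and Network Flows", Preprint 246, Fachbereich Mathematik, Universität Kaiserslautern (1993).

Hamacher, H.W. and Ruhe, G.: "On Spanning Tree Problems with Multiple Objectives", Annals of Operations Research 52 (1994).

Könen, D., Schmidt, D.R. and Spisla, C.: "Finding All Minimum Cost Flows and a Faster Algorithm for the K Best Flow Problem", Discrete Applied Mathematics 321 (2022), arXiv:2105.10225.

Lawler, E.L.: "A Procedure for Computing the K Best Solutions to Discrete Optimization Problems and Its Application to the Shortest Path Problem", Management Science 18 (1972).

Lueker, G.S.: "On the Average Difference between the Solutions to Linear and Integer Knapsack Problems", in: Applied Probability – Computer Science: The Interface, Vol. 1, Birkhäuser (1982).

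Röglin, H. and Teng, S.-H.: "Smoothed Analysis of Multiobjective Optimization", Proceedings of FOCS (2009).
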